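# Worst-Case Attenuation of Receding Horizon Control: The Three-Halves Taper Is the Asymptotically Optimal Discount

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how well receding horizon control (RHC) can attenuate disturbances in the setting of Muthirayan and Khargonekar. The system is nonlinear and known, and adversarial costs and disturbances are previewed for $M$ steps. The stage cost is at least $\underline\alpha\sigma(x)$, and the optimal cost-to-go is at most $\overline\alpha\sigma(x)$ plus $\overline\gamma$ times the disturbance energy. All results concern the worst case over this class, with $\kappa=\overline\alpha/\underline\alpha>1$ fixed. We first compute the attenuation of standard RHC exactly for every $M\ge2$. As $M$ grows it tends to $\kappa\overline\gamma$, and no terminal cost or terminal constraint brings it below $\kappa\overline\gamma$. We then allow any positive nonincreasing stage weights, fixed before the system is chosen, together with any terminal cost, which may depend on the system and the observed data. Our main result is that every such design has attenuation at least
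$$\overline\gamma\left(1+(1-o(1))\sqrt{\frac{27(\kappa-1)}{4M}}\right)\qquad(M\to\infty).$$
The weights $(1-k/M)^{3/2}$ attain this bound, including its constant, without a terminal cost. No other limiting shape of the weights attains it.

## 1 Introduction

This paper concerns the regulation of a nonlinear system when the next $M$ costs and disturbances are known to the controller. Muthirayan and Khargonekar [1] measure performance by
$$R^p_T(\gamma)=\Big(\sum_{t=1}^Tc_t(x_t,u_t)-\gamma\sum_{t=1}^T\|w_t\|^2\Big)_+ .$$
They assume that a planner who sees the whole future can achieve an attenuation $\overline\gamma$, at a price $\overline\alpha\sigma(x)$ for the initial state, and that $c_t\ge\underline\alpha\sigma$. With $\kappa=\overline\alpha/\underline\alpha$, they show that RHC has $R^p_T(\gamma_c)=O(1)$ when $M>\kappa^2+1$.

Their level $\gamma_c$ exceeds $(\kappa+1)(M-1+\kappa)\overline\gamma$, so it diverges as the preview grows. For linear systems, a later variant that replans every $M/2$ steps achieves $(2\kappa+O(1/M))\overline\gamma$ when $M>4\kappa^3$ [2]. Neither guarantee approaches $\overline\gamma$.

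The gap could come from the analysis or from the controller. If it comes from the controller, there are two standard remedies: add a terminal cost, or discount the later stages. We therefore ask:

*1. What attenuation does standard RHC guarantee? 2. How far can terminal costs and discounting improve it?*

### 1.1 Contribution

We answer both questions for known systems with disturbance preview. Each statement below is a worst-case statement over the class of [1], for a fixed $\kappa>1$.

First, the attenuation of standard RHC is exactly
$$\overline\gamma\left(1+\frac{\kappa-1}{1-\kappa(1-1/\kappa)^{M-1}}\right)$$
when the denominator is positive, and it is infinite otherwise (Theorem 1). This is the best possible attenuation level in Theorem 1 of [1].

Second, terminal costs cannot remove the factor $\kappa$ (Theorem 2). This holds even if the terminal cost is designed for the particular system, takes infinite values, and is redesigned at every step.

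Third, we prove a lower bound for all positive nonincreasing stage weights fixed in advance, again with arbitrary terminal costs. As $M\to\infty$, the relative gap to $\overline\gamma$ is at least $(1-o(1))\sqrt{27(\kappa-1)/(4M)}$ (Theorem 3). The weights $(1-k/M)^{3/2}$ match the bound (Theorem 4), and theirs is the only limiting shape that does. Consequently, the shortest preview with which such a design guarantees $(1+\epsilon)\overline\gamma$ is
$$M=\Big(\frac{27}{4}+o(1)\Big)\frac{\kappa-1}{\epsilon^2}\qquad(\epsilon\to0).$$

### 1.2 Notations

The Euclidean norm is $\|\cdot\|$, and $(x)_+=\max(x,0)$. Throughout,
$$\lambda=\kappa-1,\qquad \rho=1-1/\kappa,\qquad M\ge2 .$$
In statements about large $M$, constants depend only on $\kappa$ unless stated otherwise. In $R^p_T=O(1)$, the constant is independent of $T$ but may depend on $M$, the system and the initial state.

## 2 Preliminaries

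The system is
$$x_{t+1}=f(x_t,u_t,w_t),\qquad u_t\in\mathcal U,$$
where $f$ is known and continuous and $\mathcal U$ is compact. At time $t$ the controller knows the past, the state $x_t$, and the preview $c_{t:t+M-1}$, $w_{t:t+M-1}$. Let $V^t_n(x)$ be the least total cost of stages $t,\dots,t+n-1$, starting from $x$, for the given costs and disturbances.

**Assumption 1** (Disturbance). *The disturbances are chosen adversarially from a compact set $\mathcal W$.*

**Assumption 2** (Cost Function). *The costs are chosen adversarially from a family of uniformly Lipschitz functions satisfying $c(x,u)\ge\underline\alpha\sigma(x)\ge0$, where $\underline\alpha>0$.*

**Assumption 3** (Cost-to-go). *There are $\overline\alpha>\underline\alpha$ and $\overline\gamma>0$ such that, for all $x$, $t$, $n$ and all costs and disturbances,*
$$V^t_n(x)\le\overline\alpha\sigma(x)+\overline\gamma\sum_{k=t}^{t+n-2}\|w_k\|^2 .$$

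The analysis in [1] uses Assumption 3 for $n\le M$, and so do our upper bounds. Our examples satisfy it for every $n$, so the results hold under either reading. By rescaling $\sigma$ we take $\underline\alpha=1$ and $\overline\alpha=\kappa$.

A *problem* is a system and a cost family, together with $\sigma$ and $\overline\gamma$, satisfying these assumptions for the given $\kappa$. A controller *achieves attenuation $\gamma$* on a problem if $R^p_T(\gamma)=o(T)$ for every initial state and every sequence of costs and disturbances.

## 3 Related Works

*Online Control with Preview:* The closest attenuation guarantees are those of [1, 2], described above. For linear-quadratic problems, the optimal $\mathcal H_\infty$ preview controller approaches noncausal performance as the preview grows [3]. In online optimization with switching costs, the competitive ratio of RHC need not improve with the preview, whereas schemes that commit to their plans can reach $1+O(1/M)$ [4, 5]. Our upper bound borrows from these schemes the idea of averaging over the time at which a plan is cut. We use it only in the analysis.

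*Receding Horizon Control:* Without disturbances, Assumption 3 is a standard condition for stability without terminal constraints [6]. Grüne [7] and Grüne, Pannek, Seehafer and Worthmann [8] obtained sharp performance estimates by splicing optimal plans. The horizon threshold in Theorem 1 is the one known from that theory, and our proof of its upper bound adds disturbances to their inequalities. The new content of Theorem 1 is the exact disturbance gain.

*Discounted Economic Predictive Control:* Müller and Grüne [9] showed that one-step predictive control can postpone a good move forever, even with arbitrarily long horizons. Our examples build on this waiting mechanism. Schwenkel et al. showed that a linear discount [10], and then a broad class of discounts [11], restore optimal average performance as the horizon grows. They assume strict dissipativity and a reachable, locally controllable periodic orbit, and they compare discounts numerically. Our assumptions are different, and we do not rank discounts within their class of systems. We know of no earlier sharp lower bound that covers all discounts and terminal costs.

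## 4 Weighted Receding Horizon Controller: Algorithm

Fix weights $1=a_0\ge a_1\ge\dots\ge a_{M-1}>0$. A *terminal rule* produces a function $F_t$ of the state, with values in $\mathbb R\cup\{+\infty\}$. It may use the problem and everything known at time $t$ in any deterministic way. The controller solves
$$\min_{\tilde u_0,\dots,\tilde u_{M-1}\in\mathcal U}\ \sum_{k=0}^{M-1}a_k\,c_{t+k}(\tilde x_k,\tilde u_k)+F_t(\tilde x_M),\qquad \tilde x_{k+1}=f(\tilde x_k,\tilde u_k,w_{t+k}),\quad\tilde x_0=x_t. \tag{1}$$

> **Algorithm 1** (Weighted RHC). For $t=1,2,\dots$:
> 1. Observe $x_t$ and the preview, and form $F_t$.
> 2. Solve (1).
> 3. Apply $u_t=\tilde u_0$.

Our results hold for every deterministic way of breaking ties. If (1) ever has no minimizer of finite value, we count the attenuation as infinite. The known-system controller of [1] is the case $a=\mathbf 1=(1,\dots,1)$, $F=0$.

Let $\gamma(P,a,F)$ be the infimum of the attenuations achieved on problem $P$, divided by the $\overline\gamma$ of $P$. Define
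$$\Gamma^0(a)=\sup_P\gamma(P,a,0),\qquad \Gamma^*(a)=\sup_P\ \inf_F\ \gamma(P,a,F).$$
Thus $\Gamma^*(a)\le\Gamma^0(a)$. With $a_M=0$, we also write
$$p_k=a_k-a_{k+1},\qquad h_k=p_k/a_k,\qquad H_k=\max_{i\le k}h_i .$$

### 4.1 Discussion

In $\Gamma^*$, the weights are chosen before the problem and the terminal rule after it. Our examples depend on $M$ and the weights. They have a finite input set and state dimension $O(M)$, and the disturbance enters multiplicatively. We claim no lower bound for linear-quadratic problems or for controllers outside Algorithm 1.

In fact, each example admits a simple controller that achieves $\overline\gamma$ with a preview of two steps. The losses below are therefore caused by the receding horizon form.

## 5 Analysis and Results

We begin with equal weights, then prove the general lower bound, and finally show that it is attained.

### 5.1 Analysis for Equal Weights

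All our examples come from finite directed graphs, with parallel edges allowed. Each node $y$ has a label $\sigma(y)\ge0$. At each time the adversary picks one of finitely many assignments of edge costs, and every edge costs at least the label of its tail.

Call the graph *admissible* if, for every node $y$ and every sequence of $n\ge1$ assignments, some path of $n$ edges from $y$ costs at most $\kappa\sigma(y)+n-1$.

**Lemma 1.** *For every admissible graph and $\delta>0$ there is a problem with $\overline\gamma=1+\delta$, and with $\mathcal W$ the unit ball, that has the following property. The nodes are states, and while $\|w_t\|=1$ the trajectories from a node are exactly the paths of the graph, with the same costs.*

The proof is in Appendix A. To bound $\Gamma^0$ or $\Gamma^*$ below by $g$, it is thus enough to find an admissible graph on which the controller pays $g$ at every step.

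**Theorem 1.** *If $\kappa\rho^{M-1}<1$, then*
$$\Gamma^0(\mathbf 1)=1+\frac{\kappa-1}{1-\kappa\rho^{M-1}},$$
*and standard RHC has $R^p_T(\Gamma^0(\mathbf 1)\overline\gamma)=O(1)$ on every problem. Otherwise $\Gamma^0(\mathbf 1)=\infty$.*

The proof is in Appendix B. For large $\kappa$ the threshold is $M\sim\kappa\ln\kappa$. Beyond it, the attenuation decreases exponentially fast to $\kappa\overline\gamma$.

### 5.2 Analysis for General Weights and Terminal Costs

The next construction keeps the controller waiting whatever its terminal cost is.

A *reservoir* is a finite set $Z$ of nodes with labels $\sigma\ge0$, *credits* $r\ge0$, and *ordinary edges* $z\to z'$ of cost $1+r(z')-r(z)$. A credit represents cost paid in advance. We require that:

1. every ordinary edge costs at least the label of its tail;
2. $\kappa\sigma(z)+r(z)\ge1$ for every $z\in Z$;
3. for every $n\ge0$, some path of $n$ ordinary edges ends at a node of credit zero.

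Add nodes $o_0,\dots,o_{M-2}$ with label $1$ and credit $0$. Define the *fee* $\phi$ of any edge by
$$\text{cost}=1+r(\text{head})-r(\text{tail})+\phi ,$$
so that ordinary edges have fee zero. Add three kinds of edges:

- A *waiting loop* at $o_0$, of cost $g\ge1$.
- *Chain edges* $o_k\to o_{k+1}$ for $k\le M-3$, and $o_{M-2}\to z$ for every $z\in Z$. The fee of a chain edge leaving $o_k$ is nonnegative and depends only on $k$.
- *Exit edges* from every node $y$ to every $z\in Z$, of cost $\kappa\sigma(y)+r(z)$. Their fee is $\kappa\sigma(y)+r(y)-1\ge0$.

This graph is admissible. From $y$, exit to the start of a path of $n-1$ ordinary edges that ends at credit zero. The credits cancel, and the total cost is $\kappa\sigma(y)+n-1$.

For a path, write $\phi_k$ for the fee paid at stage $k$ and $r_{k+1}$ for the credit after that stage.

**Lemma 2.** *Fix a reservoir and numbers $v_0,\dots,v_{M-2}\ge0$. Suppose that for every $j\le M-2$, every path that takes an exit edge from $o_j$ at stage $j$ satisfies*
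$$\sum_{k=j}^{M-2}(a_k\phi_k+p_kr_{k+1})\ge\sum_{k=j}^{M-2}v_k. \tag{2}$$
*Then $\Gamma^*(a)\ge1+\sum_{k=0}^{M-2}H_kv_k$.*

The proof is in Appendix C. Its first use is to show that any abrupt drop in the weights is costly.

**Theorem 2.** *For all positive nonincreasing weights with $a_0=1$,*
$$\Gamma^*(a)\ge1+(\kappa-1)\max_{0\le k\le M-1}(a_k-a_{k+1}).$$
*In particular, $\Gamma^*(\mathbf 1)\ge\kappa$ for every $M$.*

The proof is in Appendix D. The case $k=M-1$ uses two cost functions selected by the adversary. All our other examples have a time-invariant cost. By Theorems 1 and 2, the best terminal rule improves the worst case of standard RHC only by an amount that is exponentially small in $M$.

The weights must therefore fall gradually. However, falling weights make the controller reluctant to pay now for a later benefit. The next lemma uses a reservoir that penalizes this reluctance.

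**Lemma 3.** *Let $b>\kappa^2/\lambda$ be an integer and put $\mu=\lambda-\kappa^2/b$. Suppose that $\ell_0,\dots,\ell_{M-2}\ge0$ satisfy $H_m\ell_k^2\le2\mu$ whenever $k\le m\le\min(k+\ell_k,M-2)$. Then*
$$\Gamma^*(a)\ge1+\sum_{k=0}^{M-2}H_k\,p_k\,(\ell_k-b-1)_+ .$$

The proof is in Appendix E. Together with Theorem 2, it yields the main result.

**Theorem 3.** *Fix $\kappa>1$. For each $M$, let $a^{(M)}$ be any positive nonincreasing weights with $a_0^{(M)}=1$. Then*
$$\liminf_{M\to\infty}\sqrt M\,\big(\Gamma^*(a^{(M)})-1\big)\ \ge\ \sqrt{27(\kappa-1)/4}.$$
*If $\sqrt M(\Gamma^*(a^{(M)})-1)$ converges to this constant, then $a^{(M)}_{\lfloor\tau M\rfloor}\to(1-\tau)^{3/2}$ for every $\tau\in(0,1)$.*

Appendix F contains the proof, which assumes no smoothness of the weights.

The exponent has an informal explanation. In the reservoir of Lemma 3, a plan can prepay for $\ell$ steps for a fee of about $\lambda$. At a discount rate $h$, the apparent extra cost per step is about $\lambda/\ell+h\ell/2$, whose minimum is $\sqrt{2\lambda h}$. This is the lot-size trade-off of inventory theory [12]. Lemma 2 turns this apparent cost into a real one, of size about
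$$\sqrt{2\lambda}\sum_ka_kh_k^{3/2}\ \approx\ \sqrt{27\lambda/4}\,\sum_k\big(a_k^{2/3}-a_{k+1}^{2/3}\big)^{3/2}.$$
The last sum is smallest when $a_k^{2/3}$ decreases linearly.

### 5.3 Analysis for the Three-Halves Taper

Assumption 3 does not directly give a sharp bound on a discounted cost, because an optimal plan may incur most of its cost early. We obtain such a bound by joining short plans.

Let $W^t_s(x)$ be the minimum of $\sum_{k=0}^{s-1}(s-k)^{3/2}c_{t+k}$ over plans from $x$, and let
$$\Psi_C(s)=\tfrac25s^{5/2}+\tfrac12\sqrt{3\lambda}\,s^2+Cs^{3/2}.$$

**Lemma 4.** *There are $C>0$ and coefficients $\omega_{s,k}\ge0$, depending only on $\kappa$, such that on every problem and for $1\le s\le M$,*
$$W^t_s(x)\le\kappa(s+1)^{3/2}\sigma(x)+\overline\gamma\sum_{k=1}^{s-1}\omega_{s,k}\|w_{t+k-1}\|^2,\qquad\sum_k\omega_{s,k}\le\Psi_C(s).$$

The proof is in Appendix G. Only the total of the coefficients will matter, because we sum the bound over $t$.

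**Theorem 4.** *There are $C_1$ and $M_0$, depending only on $\kappa$, with the following property. For $M\ge M_0$, Algorithm 1 with $a_k=(1-k/M)^{3/2}$ and $F=0$ has $R^p_T(\gamma)=O(1)$ on every problem whenever*
$$\gamma\ge\overline\gamma\left(1+\sqrt{\frac{27(\kappa-1)}{4M}}+\frac{C_1}{M}\right).$$

The proof is in Appendix H. This controller needs no knowledge of $\sigma$, $\kappa$ or $\overline\gamma$. By Theorems 3 and 4, both $\inf_a\Gamma^*(a)$ and $\inf_a\Gamma^0(a)$ equal
$$1+(1+o(1))\sqrt{\frac{27(\kappa-1)}{4M}}.$$

## References

[1] D. Muthirayan and P. P. Khargonekar. Online learning robust control of nonlinear dynamical systems. arXiv:2106.04092, 2021.

[2] D. Muthirayan, D. Kalathil and P. P. Khargonekar. Online robust control of linear dynamical systems with limited prediction. arXiv:2111.15063, 2021.

[3] J. Liu and P. Seiler. Regret of $H_\infty$ preview controllers. arXiv:2602.01420, 2026.

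[4] M. Lin, Z. Liu, A. Wierman and L. L. H. Andrew. Online algorithms for geographical load balancing. *International Green Computing Conference*, 2012.

[5] Y. Lin, G. Goel and A. Wierman. Online optimization with predictions and non-convex losses. arXiv:1911.03827, 2019.

[6] G. Grimm, M. J. Messina, S. E. Tuna and A. R. Teel. Model predictive control: for want of a local control Lyapunov function, all is not lost. *IEEE Transactions on Automatic Control*, 50(5), 2005.

[7] L. Grüne. Analysis and design of unconstrained nonlinear MPC schemes for finite and infinite dimensional systems. *SIAM Journal on Control and Optimization*, 48, 2009.

[8] L. Grüne, J. Pannek, M. Seehafer and K. Worthmann. Analysis of unconstrained nonlinear MPC schemes with time varying control horizon. *SIAM Journal on Control and Optimization*, 48, 2010.

[9] M. A. Müller and L. Grüne. Economic model predictive control without terminal constraints for optimal periodic behavior. *Automatica*, 70, 2016.

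[10] L. Schwenkel, A. Hadorn, M. A. Müller and F. Allgöwer. Linearly discounted economic MPC without terminal conditions for periodic optimal operation. arXiv:2205.03118, 2022.

[11] L. Schwenkel, D. Briem, M. A. Müller and F. Allgöwer. On discount functions for economic model predictive control without terminal conditions. arXiv:2405.14361, 2024.

[12] H. M. Wagner and T. M. Whitin. Dynamic version of the economic lot size model. *Management Science*, 5(1), 1958.

## Appendix A: Proof of Lemma 1

The state has one coordinate for each node, and node $y$ is identified with the basis vector $\mathbf e_y$. An input $u$ selects an outgoing edge $u(y)$ at every node, so $\mathcal U$ is finite. Put
$$\nu_y(x)=\frac{|x_y|}{\max(1,\|x\|_1)},\qquad\chi(w)=\frac{\big((1+\delta)\|w\|^2-1\big)_+}{\delta}.$$
On the unit ball we have $0\le\chi\le1$, with $\chi=1$ on its boundary. For each assignment $d$ of edge costs, define
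$$f(x,u,w)=\chi(w)\sum_y\nu_y(x)\,\mathbf e_{\mathrm{head}(u(y))},\qquad c(x,u)=\sum_y\nu_y(x)\,d(u(y)),$$
and let $\sigma(x)=\sum_y\nu_y(x)\sigma(y)$. These functions are Lipschitz and $c\ge\sigma$. They reproduce the graph when $\|w\|=1$.

To verify Assumption 3, let $n'\le n$ be the largest integer such that $\chi(w_k)>0$ for $t\le k\le t+n'-2$. Each of these $n'-1$ disturbances has $(1+\delta)\|w_k\|^2>1$.

Dynamic programming gives one sequence of $n'$ selections that is optimal from every node at once. Every successor state satisfies $\nu(x)=x$, and $\chi\le1$. Hence these inputs cost at most
$$\sum_y\nu_y(x)\big(\kappa\sigma(y)+n'-1\big)\le\kappa\sigma(x)+(1+\delta)\sum_{k=t}^{t+n'-2}\|w_k\|^2 .$$
If $n'<n$, the state is zero from time $t+n'$ on, and the remaining stages cost nothing. ∎

## Appendix B: Proof of Theorem 1

Here and in Appendices G and H, write $e_k=\overline\gamma\|w_{t+k-1}\|^2$ for the current time $t$. Let $J$ be the total closed-loop cost up to time $T$, and let
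$$E=\overline\gamma\sum_{t=1}^{T+M}\|w_t\|^2=\overline\gamma\sum_{t=1}^{T}\|w_t\|^2+O(1).$$
For each $1\le k\le M$, the sum of $e_k$ over $t\le T$ is at most $E$.

*Upper bound.* Let $\hat c_0,\dots,\hat c_{M-1}$ be the stage costs of the plan chosen at time $t$. Define
$$D_j=\sum_{k=j}^{M-1}\hat c_k-\sum_{k=j+1}^{M-1}e_k,\qquad L_t=V^{t+1}_M(x_{t+1})-V^t_M(x_t)+\hat c_0-e_M .$$
For $1\le j\le M-1$, one candidate at time $t+1$ follows the old plan until time $t+j$ and continues optimally from there. By Assumptions 2 and 3,
$$V^{t+1}_M(x_{t+1})\le\sum_{k=1}^{j-1}\hat c_k+\kappa\hat c_j+\sum_{k=j+1}^Me_k .$$
Thus $L_t\le\kappa\hat c_j-D_j$. The right side equals $\kappa(\rho D_j-D_{j+1}+e_{j+1})$ for $j\le M-2$, and it equals $\kappa\rho D_{M-1}$ for $j=M-1$.

Multiply the $j$th inequality by $\rho^{M-1-j}/\kappa$ and add. The terms in $D_j$ telescope to $\rho^{M-1}D_1$. Assumption 3 gives $D_0\le\kappa\hat c_0$, so $D_1\le\lambda\hat c_0+e_1$. Therefore
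$$(1-\rho^{M-1})L_t\le\lambda\rho^{M-1}\hat c_0+\sum_{k=1}^{M-1}\rho^{M-k}e_k .$$
The coefficients of the $e_k$ add up to $\lambda(1-\rho^{M-1})$. Also $\sum_{t\le T}L_t\ge J-E-V^1_M(x_1)$. Summing over $t$ gives
$$(1-\kappa\rho^{M-1})J\le(1-\rho^{M-1})\big(\kappa E+V^1_M(x_1)\big),$$
which is the stated bound.

*Lower bound.* Take any $g\ge1$ with $(g-1)(1-\kappa\rho^{M-1})<\lambda$, and set
$$d_k=1+(g-1)\rho^{k-1}\quad(1\le k\le M-1),\qquad d_M=\kappa+\kappa(g-1)\rho^{M-1}.$$
The condition on $g$ says that $g<d_M$.

Consider the path $y_1\to\dots\to y_M\to z$, where $y_k$ has label $d_k$ and its forward edge costs $d_k$. The node $z$ has label $1$ and a loop of cost $1$. Add a loop of cost $g=d_1$ at $y_1$.

Every $d_k$ is at least $1$, and $\sum_{k=j}^M(d_k-1)=\kappa d_j-1$ for $j\le M-1$. So $n$ forward steps from $y_j$ cost at most $\kappa d_j+n-1$. The corresponding bound is immediate from $y_M$ and from $z$. The graph is therefore admissible.

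From $y_1$, the only plan that does not start with the loop costs $\sum_{k\le M}d_k$. Looping once and then moving forward costs $g+\sum_{k\le M-1}d_k$, which is smaller. Hence RHC loops forever and pays $g$ at every step. Apply Lemma 1 and take the supremum over $g$. ∎

## Appendix C: Proof of Lemma 2

A single node with label $1$ and a loop of cost $1$ shows that $\Gamma^*\ge1$. We may therefore assume $\sum_kH_kv_k>0$.

For each $k$ choose $i(k)\le k$ with $h_{i(k)}=H_k$, and put $v'_i=\sum_{k:\,i(k)=i}v_k$. Then
$$\sum_kv'_k=\sum_kv_k=:Y,\qquad\sum_{k<j}v'_k\ge\sum_{k<j}v_k,\qquad\sum_kh_kv'_k=\sum_kH_kv_k .$$
Give the chain edges leaving $o_k$ the fee $v'_k/a_k$, and choose $1\le g<1+\sum_kH_kv_k$. These choices do not affect (2).

Let $A=\sum_{k=0}^{M-1}a_k$. By summation by parts, a plan from $o_0$ that ends at $y$ has objective
$$A+\sum_{k=0}^{M-1}a_k\phi_k+\sum_{k=0}^{M-2}p_kr_{k+1}+\big[a_{M-1}r(y)+F_t(y)\big].$$
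Let $\Phi$ be the minimum of the bracket over $y\in Z$.

A plan that does not start with the waiting loop ends in $Z$. If it follows the whole chain, its weighted chain fees total $Y$. If it exits from $o_j$, its weighted chain fees are at least $\sum_{k<j}v_k$, and (2) supplies the rest of $Y$. In both cases its objective is at least $A+Y+\Phi$.

Now consider the plan that waits once and then follows the chain to a minimizer of the bracket. It takes each chain edge one stage later, so its objective is
$$A+(g-1)+\sum_k(1-h_k)v'_k+\Phi .$$
If $\Phi$ is finite, this is strictly less than $A+Y+\Phi$. If $\Phi=+\infty$, only plans that start by waiting can have finite value.

In either case, every minimizer of finite value starts by waiting. This holds at each time and for any $F_t$, so the controller pays $g$ forever or fails to have a solution. Lemma 1 completes the proof. ∎

## Appendix D: Proof of Theorem 2

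*The case $k\le M-2$.* Let the reservoir be one node with label $1$, credit $0$ and an ordinary loop. Put $v_k=\lambda a_k$ and let the other $v_i$ be zero. An exit at stage $j\le k$ has weighted fee $\lambda a_j\ge v_k$, so (2) holds. Lemma 2 gives $\Gamma^*\ge1+\lambda a_kh_k=1+\lambda p_k$.

*The case $k=M-1$.* For each bit $i\in\{0,1\}$, take a path
$$o_0^i\to\dots\to o_{M-2}^i\to z^i$$
whose edges cost $1$. All labels are $1$. At time $t$ the adversary picks a bit $\beta_t$. For all bits $i,i'$, add:

- a waiting edge $o_0^i\to o_0^{i'}$ of cost $g$, where $1\le g<1+\lambda a_{M-1}$;
- an edge $o_j^i\to z^{i'}$ of cost $\kappa$, for every $j$;
- an edge $z^i\to z^{i'}$, which costs $1$ if $i=\beta_t$ and $\kappa$ otherwise.

The graph is admissible. From any node one can reach $z^{\beta_{t+1}}$ at cost at most $\kappa$, and then match each later bit at cost $1$.

Suppose that $x_t=o_0^i$. The bit $\beta_{t+M-1}$ is first revealed at time $t$, and the adversary sets it to $1-i$. A plan that does not start by waiting either leaves its path at cost $\kappa$, or is at $z^i$ at stage $M-1$ and pays $\kappa$ there. It ends at $z^0$ or $z^1$, so its objective is at least
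$$\sum_ka_k+\lambda a_{M-1}+\min_{i'}F_t(z^{i'}).$$
Waiting once and following the better of the two paths has objective $\sum_ka_k+g-1+\min_{i'}F_t(z^{i'})$.

As in Appendix C, every minimizer of finite value starts by waiting, so the controller pays $g$ at every step. The controller is deterministic, so the resulting bit sequence can be fixed in advance. Apply Lemma 1. ∎

## Appendix E: Proof of Lemma 3

Note that $b>\kappa$. Take the reservoir $z_0,\dots,z_{M+b}$ with
$$\big(\sigma(z_i),\,r(z_i)\big)=\begin{cases}(1-\kappa/b,\ \kappa i/b),&i\le b,\\ (0,\ \kappa+i-b),&i>b.\end{cases}$$
Its ordinary edges are $z_i\to z_{i-1}$ for $i\ge1$, and a loop at $z_{M+b}$. The edge $z_i\to z_{i-1}$ costs exactly $\sigma(z_i)$, and the loop costs $1$. Ordinary paths of every length end at $z_0$.

Every exit fee is at least $\mu>0$. It equals $\lambda$ at a chain node, is at least $\kappa(1-\kappa/b)-1=\mu$ at $z_i$ for $i\le b$, and is at least $\kappa$ for $i>b$. So the three reservoir conditions hold.

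If a path of $d\le M$ ordinary edges starts at $z_i$, then $i\ge d$. Hence
$$r(z_i)\ge(d-b)_+ . \tag{3}$$

Set $v_k=p_k(\ell_k-b-1)_+$. To check (2), split the stages $j,\dots,M-2$ into intervals, each consisting of one exit edge followed by ordinary edges. Let $[n,m]$ be such an interval. Its weighted fee is at least $\mu a_n$, so it suffices to show
$$\sum_{k=n}^m(v_k-p_kr_{k+1})\le\mu a_n .$$
If $H_m=0$, all these $p_k$ vanish. Otherwise put $L=\sqrt{2\mu/H_m}$. By (3), $r_{k+1}\ge(m-k-b)_+$, and so
$$v_k-p_kr_{k+1}\le p_k\big(\ell_k-1-(m-k)\big)_+ .$$
When the right side is positive, $m\le k+\ell_k$, and the hypothesis gives $\ell_k\le L$. Moreover $p_k=a_kh_k\le a_nH_m$. Therefore
$$\sum_{k=n}^m(v_k-p_kr_{k+1})\le a_nH_m\sum_{d\ge1}(L-d)_+\le a_nH_m\frac{L^2}{2}=\mu a_n .$$
Lemma 2 now gives the result. ∎

## Appendix F: Proof of Theorem 3

We omit the superscript on $a^{(M)}$. Fix $\tau\in(0,1)$. For both assertions it suffices to consider subsequences along which $\sqrt M(\Gamma^*(a)-1)$ has a finite limit $G$ and $a_{\lfloor\tau M\rfloor}^{2/3}$ has a limit $\zeta\in[0,1]$. Fix $\theta\in(0,1)$, and fix $b$ and $\mu$ as in Lemma 3. The error terms below may depend on $\theta$ and $b$.

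*Step 1: the discount rate is small until the weights are small.* By Theorem 2, $\xi:=(\max_kp_k)^{1/2}\to0$. The set $I=\{k:a_k\ge\xi\}$ is an initial interval. For large $M$ it excludes $M-1$, because $a_{M-1}=p_{M-1}\le\xi^2$. We have
$$H_k\le\xi\quad(k\in I),\qquad\sum_{k\notin I}p_k<\xi .$$

*Step 2: choice of $\ell_k$.* For integers $s\ge0$, put
$$I_s=\{k\in I:\ \xi\theta^{s+1}<H_k\le\xi\theta^s\},\qquad L_s=\sqrt{\frac{2\mu}{\xi\theta^s}} .$$
Since $H_k$ is nondecreasing, each $I_s$ is an interval. Call $k\in I_s$ *good* if $k+L_s\le\max I_s$, and set $\ell_k=L_s$ for such $k$. Call every other index in $\{0,\dots,M-1\}$ *bad*, and set $\ell_k=0$ there. The hypothesis of Lemma 3 holds.

Each $I_s$ contains at most $L_s+1$ bad indices, and each of them has $p_k\le\xi\theta^s$. An index of $I$ that lies in no $I_s$ has $p_k=0$. Thus
$$\sum_{k\text{ bad}}p_k\le\xi+\sum_{s\ge0}(L_s+1)\xi\theta^s=O(\sqrt\xi)\to0. \tag{4}$$

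For good $k$ we have $\ell_k\ge L_0\to\infty$ and $H_k\ell_k^2\ge2\mu\theta$. Since $H_k\ge p_k/a_k$, Lemma 3 gives
$$\Gamma^*(a)-1\ge(1-o(1))\sqrt{2\mu\theta}\sum_{k\text{ good}}\big(p_ka_k^{-1/3}\big)^{3/2}. \tag{5}$$

*Step 3: change of variable.* Let
$$\Delta_k=a_k^{2/3}-a_{k+1}^{2/3}=\int_{a_{k+1}}^{a_k}\tfrac23x^{-1/3}\,dx .$$
The intervals of integration do not overlap, and the integrand is decreasing. Hence, by (4),
$$\sum_{k\text{ bad}}\Delta_k\le\Big(\sum_{k\text{ bad}}p_k\Big)^{2/3}\to0 .$$
For good $k$ we have $a_{k+1}\ge(1-\xi)a_k$, so $p_ka_k^{-1/3}\ge\frac32(1-\xi)^{1/3}\Delta_k$. Substituting in (5),
$$\Gamma^*(a)-1\ge(1-o(1))\sqrt{27\mu\theta/4}\sum_{k\text{ good}}\Delta_k^{3/2}.$$

*Step 4: convexity.* The sum of $\Delta_k$ over good $k<\lfloor\tau M\rfloor$ tends to $1-\zeta$. Its sum over the other good indices tends to $\zeta$. For at most $N$ nonnegative numbers, Hölder's inequality gives $\sum\Delta_k^{3/2}\ge N^{-1/2}(\sum\Delta_k)^{3/2}$.

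Apply this to each of the two groups. Let $M\to\infty$, and then let $b\to\infty$ and $\theta\to1$. We obtain
$$G\ge\sqrt{27\lambda/4}\,\left[\tau\Big(\frac{1-\zeta}{\tau}\Big)^{3/2}+(1-\tau)\Big(\frac{\zeta}{1-\tau}\Big)^{3/2}\right].$$
By strict convexity of $x^{3/2}$, the bracket is at least $1$, with equality only when $\zeta=1-\tau$. This proves both assertions. ∎

## Appendix G: Proof of Lemma 4

*Step 1: cutting a plan.* Fix $x$, $t$ and $1\le m\le M-1$, and write $V_n=V^t_n(x)$. For each $1\le n\le m$, take an optimal unweighted plan with $n+1$ stages. Let $B_n$ be the cost of its first $n$ stages, and let $x^{(n)}$ be the state after them.

Then $\sigma(x^{(n)})\le V_{n+1}-B_n$ and $B_n\ge V_n$. Hence
$$B_n+\kappa\sigma(x^{(n)})\le\kappa V_{n+1}-\lambda B_n\le\kappa(V_{n+1}-\rho V_n).$$
Average with the probabilities $\pi_n=\rho^{m-n}/(\kappa(1-\rho^m))$. The right side telescopes, and Assumption 3 gives
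$$\sum_{n=1}^m\pi_n\big(B_n+\kappa\sigma(x^{(n)})\big)\le\frac{V_{m+1}}{1-\rho^m}\le\frac{\kappa\sigma(x)+e_1+\dots+e_m}{1-\rho^m}. \tag{6}$$
Under $\pi$, the variable $m-n$ is a geometric variable of mean $\rho/(1-\rho)=\lambda$, conditioned to be less than $m$. Therefore
$$\sum_n\pi_n\,n\ge m-\lambda. \tag{7}$$

*Step 2: induction on $s$.* Put $\ell=\sqrt{4\lambda s/3}$ and $m=\lceil\ell\rceil$. Choose $s_0$, depending only on $\kappa$, such that for $s>s_0$,
$$2\lambda\le m\le s-1,\qquad\frac{s^{3/2}}{1-\rho^m}\le s^{3/2}+1 .$$
For $s\le s_0$, the bound $W^t_s\le s^{3/2}V^t_s$ proves the lemma whenever $C\ge s_0$.

For $s>s_0$, follow the $n$th plan of Step 1 for $n$ stages, and apply the induction hypothesis at $x^{(n)}$. Since $s-n+1\le s$,
$$W^t_s(x)\le s^{3/2}\big(B_n+\kappa\sigma(x^{(n)})\big)+\sum_k\omega_{s-n,k}\,e_{n+k}.$$
Averaging over $n$ and using (6),
$$W^t_s(x)\le(s^{3/2}+1)\big(\kappa\sigma(x)+e_1+\dots+e_m\big)+\sum_n\pi_n\sum_k\omega_{s-n,k}\,e_{n+k}.$$
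The coefficient of $\sigma(x)$ is at most $\kappa(s+1)^{3/2}$. Define $\omega_{s,k}$ to be the coefficient of $e_k$. It remains to prove that
$$Q:=\sum_n\pi_n\big(\Psi_C(s)-\Psi_C(s-n)\big)-m(s^{3/2}+1)\ge0 .$$

For $n\le m$, Taylor's theorem and the inequality $s^{3/2}-(s-n)^{3/2}\ge n\sqrt s$ give
$$\Psi_C(s)-\Psi_C(s-n)\ge n\big(s^{3/2}+\sqrt{3\lambda}\,s+C\sqrt s\big)-m^2\big(\tfrac34\sqrt s+\tfrac12\sqrt{3\lambda}\big).$$
Use (7) and the identity
$$\lambda s^{3/2}-\sqrt{3\lambda}\,ms+\tfrac34m^2\sqrt s=\tfrac34\sqrt s\,(m-\ell)^2$$
to obtain
$$Q\ge C(m-\lambda)\sqrt s-\tfrac34\sqrt s\,(m-\ell)^2-\sqrt{3\lambda}\big(\lambda s+\tfrac12m^2\big)-m .$$
The first term is at least $Cs\sqrt{\lambda/3}$. The remaining terms are $O(s)$, with a constant independent of $C$. A sufficiently large $C$ therefore gives $Q\ge0$ for all $s>s_0$. ∎

## Appendix H: Proof of Theorem 4

Multiply the objective by $M^{3/2}$ and number the stages of a plan backwards, so that stage $s$ has weight $s^{3/2}$. Let $d_s$ be its cost in the plan chosen at time $t$. Thus $d_M$ is the cost actually paid. Put
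$$S_s(t)=\sum_{i=1}^si^{3/2}d_i,\qquad S_0(t)=0,\qquad\overline S_s=\sum_{t=1}^TS_s(t).$$
The quantities $J$ and $E$ are as in Appendix B.

*Step 1: the tails of the plans.* Each tail is optimal from its starting state, so Lemma 4 applies to $S_s(t)$. At that state $\sigma\le d_s$. Since $(s+1)^{3/2}\le3s^{3/2}$, summing over $t$ gives
$$\overline S_s\le3\kappa(\overline S_s-\overline S_{s-1})+\Psi_C(s)E .$$
With $\eta=1-1/(3\kappa)$, this implies
$$\overline S_M\le3\kappa M^{3/2}J+\Psi_C(M)E,\qquad\overline S_{s-1}\le\eta\overline S_s+(1-\eta)\Psi_C(s)E .$$
Since $\Psi_C$ is increasing, downward induction yields
$$\overline S_s\le3\kappa\eta^{M-s}M^{3/2}J+E\,(1-\eta)\sum_{i\ge1}\eta^{i-1}\Psi_C(s+i).$$
For $s,i\ge1$ we have $\Psi_C(s+i)-\Psi_C(s)=O(i^{5/2}s^{3/2})$. So there is $C'$, depending only on $\kappa$, such that
$$\overline S_s\le3\kappa\eta^{M-s}M^{3/2}J+\Psi_{C'}(s)E\qquad(1\le s\le M). \tag{8}$$

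*Step 2: shifting the plan.* One candidate at time $t+1$ follows the old stages $M-1,\dots,2$ and ends with an optimal unweighted two-stage plan. The weighted cost of those last two stages is at most $3(\kappa d_1+e_M)$.

Put $q_1=3\kappa$ and $q_s=(1+1/s)^{3/2}-1$ for $s\ge2$. The candidate shows that
$$S_M(t+1)-S_M(t)\le-M^{3/2}d_M+\sum_{s=1}^{M-1}q_s\big(S_s(t)-S_{s-1}(t)\big)+3e_M .$$
Summing over $t$, and then summing by parts in $s$,
$$M^{3/2}J\le S_M(1)+3E+q_{M-1}\overline S_{M-1}+\sum_{s=1}^{M-2}(q_s-q_{s+1})\overline S_s . \tag{9}$$

*Step 3: substitution.* The sequence $q_s$ is positive and decreasing, so we may insert (8) into (9). Splitting the sum at $s=\lfloor M/2\rfloor$, the terms containing $J$ total at most
$$3\kappa M^{3/2}\big(q_{\lfloor M/2\rfloor}+q_1\eta^{M/2}\big)J=O(\sqrt M)\,J .$$
The terms containing $\Psi_{C'}$ total $E\sum_{s=1}^{M-1}q_s\big(\Psi_{C'}(s)-\Psi_{C'}(s-1)\big)$. Here
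$$q_s=\frac3{2s}+O(s^{-2}),\qquad\Psi_{C'}(s)-\Psi_{C'}(s-1)=s^{3/2}+\sqrt{3\lambda}\,s+O(\sqrt s).$$
The sum is therefore $M^{3/2}+\frac32\sqrt{3\lambda}\,M+O(\sqrt M)$. Dividing (9) by $M^{3/2}$ gives
$$\big(1-O(1/M)\big)J\le M^{-3/2}S_M(1)+\left(1+\sqrt{\frac{27\lambda}{4M}}+O(1/M)\right)E .$$
For $M\ge M_0$ the factor on the left is at least $1/2$, and we may divide by it. Since $S_M(1)$ does not depend on $T$ and $E=\overline\gamma\sum_{t\le T}\|w_t\|^2+O(1)$, the theorem follows. ∎
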